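\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\hat{\mathcal{C}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact Bias and Contraction of the Output Covariance\\ of Bayesian Transfer Operators}
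\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian transfer operators quantify predictive uncertainty through an inverse-Wishart posterior on an output covariance. Boshoff, Klus, and Peitz proved that this posterior is consistent for a fixed finite dictionary, one observable at a time, and left the infinite-dimensional model open. We give a necessary and sufficient condition for consistency. For every bounded kernel and every transition law, we determine the exact worst-case overfitting bias under ergodic, strongly mixing, and absolutely regular or Markov sampling. Each value is a limit of a single function of independent samples. We also determine, up to absolute constants, the spread of the posterior over an arbitrary class of observables. Consistency is uniform over a class exactly when its Gaussian width is $o(N)$, which for the operator norm on $M$ target features means $M=o(N^2)$. The positive results allow the dictionary to be learned from the data.
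\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Kernel methods approximate the transfer operators of a dynamical system by regressing features of the successor on features of the predecessor \cite{williams,klus}. The residuals of this regression contain the stochastic variability of the dynamics and the closure error of the dictionary, and they are used to assess Koopman eigenpairs \cite{colbrook}.

Boshoff, Klus, and Peitz \cite{BKP} place an inverse-Wishart process prior on the covariance of these residuals. Their Theorem~E.3 treats a fixed finite dictionary, a fixed observable, and stationary ergodic transitions. It shows that the posterior concentrates at the averaged conditional variance plus the closure error. For the full kernel model they obtain only an asymptotic upper bound and leave the matching lower bound open. The difficulty is that a fixed prior imposes the Tikhonov parameter $\sigma_Y^2/N$, which may be small enough for the regression to fit the noise.

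\subsection{Residual Covariances from Dependent Data}

The analysis of the conditional covariance operator in \cite{FBJ} assumes independent data and a Tikhonov parameter much larger than $N^{-1/2}$. For dependent data, kernel regression is consistent if the regularization is adapted to the process \cite{SHS,massiani}. Regularization schedules fixed in advance are justified under quantitative assumptions, such as polynomial or summable mixing coefficients \cite{SHS,mollenhauer} or uniform geometric ergodicity \cite{kachaiev}. Some assumption is needed, since no regression estimator is consistent for all stationary ergodic sequences \cite{nobel}. At the Bayesian scale $1/N$, the regularized residual equals a weighted online loss \cite{ZK}. These results do not say for which kernels and laws the residual covariance is consistent at this scale, or how large its bias can be.

\subsection{Inverse-Wishart Posteriors}

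For scalar regression with independent Gaussian errors, the posterior of the error variance satisfies a Bernstein--von Mises theorem under smoothness assumptions \cite{dJvZ}. The output covariance of a transfer operator is instead an inverse-Wishart process \cite{dawid,shah}, whose dimension may exceed the sample size by any factor. Sample covariances obey dimension-free bounds in terms of Gaussian widths \cite{KM,KL}. We need a two-sided counterpart of these bounds for the inverse-Wishart law.

\subsection{Contributions of this work}

Consistency involves two questions: where the posterior is centered, and how widely it spreads. Theorem~\ref{thm:bias} answers the first with an exact formula for the worst-case bias in each of three sampling classes. In effect, the least favorable ergodic sequence overfits like an independent sample whose size grows arbitrarily slowly, and the least favorable strongly mixing sequence like one of size $N^{1-o(1)}$. Theorem~\ref{thm:spread} answers the second up to absolute constants. Corollary~\ref{cor:main} combines them and settles the question left open in \cite{BKP}. Theorem~E.3 of that work is recovered as the case of a finite-rank kernel.

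Several ingredients come from earlier work. Bradley \cite{bradley90} showed that strong mixing is a form of $\rho$-mixing outside small sets, and Grothendieck's inequality underlies Hilbert-space covariance inequalities for strong mixing \cite{dehling}. Recursions over block lengths are standard for $\rho$-mixing sums \cite{shao}. Our removal of high-leverage points follows \cite{DV}. The Markov case is a direct use of the method of mixtures \cite{APS,CG}. The bound on the spread combines the comparison of Haar and Gaussian matrices \cite{MP} with Gaussian decoupling as in \cite{vH}.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates them for specific kernels. The two theorems are proved in the appendices.

\section{Problem Formulation}\label{sec:setting}

Let $P$ be the law of a transition $W=(X,Y)$ on $\mathbb X\times\mathbb X$, where $\mathbb X\subseteq\mathbb R^D$ is a Borel set. The source and target kernels are measurable and bounded, with separable reproducing kernel Hilbert spaces $\Hs_X$, $\Hs_Y$ and feature maps $\varphi_X$, $\varphi_Y$. After rescaling, both feature maps have norm at most one. We write $(\mathcal Ug)(x)=\E[g(Y)\mid X=x]$ and define
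\[
\mu(x)\coloneqq\E[\varphi_Y(Y)\mid X=x],\qquad e(x,y)\coloneqq\varphi_Y(y)-\mu(x),
\]
\[
\tau(x)\coloneqq\E[\|e(W)\|^2\mid X=x]\le1,\qquad \mathcal V\coloneqq\E[e(W)\otimes e(W)].
\]
Thus $\langle g,\mathcal Vg\rangle=\E\Var(g(Y)\mid X)$. Some statements use the density condition
\begin{equation}\label{eq:dense}
\mathcal Ug\text{ lies in the }L^2(P_X)\text{-closure of }\Hs_X\text{ for every }g\in\Hs_Y .
\end{equation}
Under~\eqref{eq:dense}, the population residual operator $\mathcal C_{YY\mid X}$ equals $\mathcal V$ \cite[Proposition~E.1]{BKP}. The trace norm is denoted by $\|\cdot\|_1$, and $Pf$ and $P_Nf$ are the population and sample averages of $f$.

\subsection{Sampling}

The data $\mathcal D=(W_1,\dots,W_N)$ come from a stationary sequence $W_i=(X_i,Y_i)$, $i\in\mathbb Z$, with marginal $P$. The coefficients $\alpha(n)$, $\beta(n)$, and $\rho(n)$ compare $(W_i)_{i\le0}$ with $(W_i)_{i\ge n}$. They are, respectively, the largest absolute covariance of two indicators, the total variation distance from independence, and the maximal correlation. A sequence is mixing in the corresponding sense if its coefficient tends to zero. Both $\beta$-mixing and $\rho$-mixing imply $\alpha$-mixing, which implies ergodicity \cite{bradley05}. No rate is assumed anywhere.

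\begin{definition}\emph{Sampling Classes}.
The class $\mathrm{erg}$ contains the ergodic sequences, and the class $\alpha$ contains the $\alpha$-mixing sequences. The class $\beta$ contains the $\beta$-mixing sequences and the ergodic \emph{Markov} sequences. By the latter we mean that the law of $Y_i$ given $X_i$ and all earlier transitions is $P(\cdot\mid X_i)$.
\end{definition}

Independent transitions and consecutive pairs along a stationary ergodic Markov chain thus belong to the class $\beta$.

\subsection{The Posterior of the Output Covariance}

Let $\Phi_X$ and $\Phi_Y$ collect the $N$ source and target features, and let $\K=\Phi_X^*\Phi_X$. A model is specified by noise scales $\sigma_X,\sigma_Y>0$ and an $N\times N$ matrix $\R\succeq0$. The full model uses $\R=\K$. The sparse model with dictionary $\Phi_Z$ uses the Nystr\"om matrix
\begin{equation}\label{eq:nystrom}
\R=\Phi_X^*\Pi\Phi_X,\qquad \Pi=\Phi_Z(\Phi_Z^*\Phi_Z+\sigma_Z^2\I)^{-1}\Phi_Z^*,\qquad 0\preceq\Pi\preceq\mathcal I .
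\end{equation}
A sequence of full or sparse models, possibly chosen from the data, is called \emph{exhaustive} if $\Tr(\K-\R)=o(N)$ almost surely. Define
\[
\Hm_\R\coloneqq\R(\R+\sigma_Y^2\I)^{-1},\qquad
\Ch(\R)\coloneqq\frac1N\Phi_Y(\I-\Hm_\R)\Phi_Y^*,\qquad
\mathcal C_N\coloneqq\Ch(\R)+\frac{\sigma_X^2}{N}\mathcal I .
\]
We write $\mathsf C$ for $\sigma_Y^2$ times the random output covariance, viewed as a bilinear form on observables. Its posterior, derived in \cite[Section~3]{BKP}, has mean $\mathcal C_N$ and the finite-dimensional laws
\begin{equation}\label{eq:IW}
[\mathsf C(g_j,g_l)]_{j,l\le M}\mid\mathcal D\ \overset d=\ N\,\mathbf S^{1/2}(\G\G^\top)^{-1}\mathbf S^{1/2},\qquad \mathbf S=[\langle g_j,\mathcal C_Ng_l\rangle]_{j,l\le M},
\end{equation}
where $\G$ is an $M\times(N+M+1)$ standard Gaussian matrix. These laws are consistent under linear maps and marginalization \cite{dawid}. Inducing noise on the target side is covered by adjoining to $\Hs_Y$ orthogonal coordinates on which all data features vanish.

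\section{Large-sample Behavior of the Posterior}\label{sec:main}

\subsection{Closure Error and Optimism}

Write $\Phi_Y=\Phi_\mu+\Phi_e$, where the two terms collect $\mu(X_i)$ and $e(W_i)$, and set
\[
\mathcal A(\R)\coloneqq\frac1N\Phi_\mu(\I-\Hm_\R)\Phi_\mu^*,\qquad
\mathcal O(\R)\coloneqq\frac1N\Phi_e\Hm_\R\Phi_e^* .
\]
The operator $\mathcal A(\R)$ is the regularized in-sample closure error. The operator $\mathcal O(\R)$ is the part of the noise that the regression fits. Following the usage in \cite{efron}, we call it the \emph{optimism}.

\begin{proposition}\label{prop:split}
For ergodic transitions, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item $\|\Ch(\R)-\mathcal A(\R)-\mathcal V\|_1\le\Tr\mathcal O(\R)+2\sqrt{\Tr\mathcal O(\R)}+o(1)$, uniformly in $\R\succeq0$.
\item Under~\eqref{eq:dense}, exhaustive models satisfy $\|\Ch(\R)+\mathcal O(\R)-\mathcal V\|_1\to0$.
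\end{enumerate}
\end{proposition}

\begin{proof}
(i) The ergodic theorem holds in separable Banach spaces \cite{krengel}. Hence $\Phi_e\Phi_e^*/N\to\mathcal V$ and $\Phi_\mu\Phi_e^*/N\to0$ in trace norm, and $\Phi_\mu\Phi_\mu^*/N$ converges as well. The remaining terms in the expansion of $\Ch-\mathcal A$ are $-\mathcal O$ and two cross terms. By the Cauchy--Schwarz inequality, $\|\Phi_\mu\Hm_\R\Phi_e^*\|_1/N\le\sqrt{\Tr\mathcal O}$.

(ii) Fix $g\in\Hs_Y$ and $h\in\Hs_X$, and let $u=\Phi_\mu^*g$. With $\Pi=\mathcal I$ for the full model, the choice $v=\Pi^{1/2}h$ gives
\begin{align*}
N\langle g,\mathcal Ag\rangle&=\min_v\big\{|u-\Phi_X^*\Pi^{1/2}v|^2+\sigma_Y^2\|v\|^2\big\}\\
&\le2|u-\Phi_X^*h|^2+\big(2\Tr(\K-\R)+\sigma_Y^2\big)\|h\|^2 .
\end{align*}
Thus $\limsup\langle g,\mathcal Ag\rangle\le2\|\mathcal Ug-h\|_{L^2(P_X)}^2$, and~\eqref{eq:dense} shows that the diagonal entries of $\mathcal A$ in an orthonormal basis tend to zero. Since $0\preceq\mathcal A\preceq\Phi_\mu\Phi_\mu^*/N$ and the upper bound converges in trace norm, $\Tr\mathcal A\to0$. Finally, $\Ch$ differs from $\Phi_e(\I-\Hm_\R)\Phi_e^*/N$ by at most $\Tr\mathcal A+4\sqrt{\Tr\mathcal A}$ in trace norm.
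\end{proof}

\subsection{The Worst-case Bias}

How much noise can the regression fit? Consider $q$ \emph{independent} transitions with Gram matrix $\K_q$, and a noise variance $t>0$. The noise terms are centered and independent given the inputs, so the expected trace of the optimism is
\begin{equation}\label{eq:omega}
\omega(q,t)\coloneqq\E\Big[\tau(X_1)\,[\K_q(\K_q+t\I)^{-1}]_{11}\Big]
=\E\Big[\tau(X_1)\frac{\zeta(X_1)}{1+\zeta(X_1)}\Big].
\end{equation}
The second form is the Sherman--Morrison identity, with $\mathcal S=\sum_{j=2}^q\varphi_X(X_j)\otimes\varphi_X(X_j)$ and
\begin{equation}\label{eq:zeta}
\zeta(x)\coloneqq\langle\varphi_X(x),(\mathcal S+t)^{-1}\varphi_X(x)\rangle
=\sup_{h\ne0}\frac{h(x)^2}{\sum_{j=2}^qh(X_j)^2+t\|h\|^2}.
\end{equation}
The function $\omega$ is nonincreasing in $t$. With $\omega(q,0)=\lim_{t\downarrow0}\omega(q,t)$, define
\begin{equation}\label{eq:Omega}
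\Omega_{\mathrm{erg}}\coloneqq\inf_{q\ge2}\omega(q,0),\qquad
\Omega_\alpha\coloneqq\inf_{\delta>0}\limsup_{q\to\infty}\omega(q,q^{-\delta}),\qquad
\Omega_\beta\coloneqq0 .
\end{equation}

\begin{theorem}\label{thm:bias}
Let the kernels and the law $P$ be arbitrary, and let $\mathfrak c\in\{\mathrm{erg},\alpha,\beta\}$.
\begin{enumerate}[label=(\roman*)]
\item For every sequence in the class $\mathfrak c$ and every $c>0$, almost surely
\[
\limsup_{N\to\infty}\ \sup_{0\preceq\R\preceq c\K}\Tr\mathcal O(\R)\le\Omega_{\mathfrak c}.
\]
\item Some sequence in the class $\mathfrak c$ satisfies $\limsup_N\Tr\mathcal O(\K)=\Omega_{\mathfrak c}$ almost surely. For $\mathfrak c=\alpha$, it can be taken to be $\rho$-mixing.
\end{enumerate}
In particular, under~\eqref{eq:dense}, the largest value of $\limsup_N\|\Ch(\K)-\mathcal C_{YY\mid X}\|_1$ in the class $\mathfrak c$ is exactly $\Omega_{\mathfrak c}$.
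\end{theorem}

Part (i) is proved in Appendices~\ref{app:upper} and~\ref{app:alpha}, and part (ii) in Appendix~\ref{app:lower}. The last assertion then follows from Proposition~\ref{prop:split}(ii).

If $\Omega_{\mathfrak c}=0$, Proposition~\ref{prop:split}(i) gives, without condition~\eqref{eq:dense},
\begin{equation}\label{eq:uniform}
\sup_{0\preceq\R\preceq c\K}\|\Ch(\R)-\mathcal V-\mathcal A(\R)\|_1\to0\qquad\text{almost surely}.
\end{equation}
Every Nystr\"om matrix satisfies $\R\preceq\K$. The split into conditional variance and in-sample closure error therefore holds for all dictionaries of all sizes at once.

\subsection{The Posterior Spread}

For a nonempty bounded countable subset $T$ of a Hilbert space with isonormal Gaussian process $G$, define the radius $r(T)=\sup_{t\in T}\|t\|$ and the Gaussian width $\gamma(T)=\E\sup_{t\in T}|G(t)|$. For a bilinear form $F$, let $\|F\|_T=\sup_{t,t'\in T}|F(t,t')|$.

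\begin{theorem}\label{thm:spread}
There are absolute constants $c_0,C_0>0$ with the following property. For $N\ge8$, any data, any model, and any nonempty bounded countable $\mathcal G\subset\Hs_Y$, put
\[
T=\mathcal C_N^{1/2}\mathcal G,\qquad \Delta=\frac{\gamma(T)^2}{N}+\frac{\gamma(T)\,r(T)}{\sqrt N}\in[0,\infty].
\]
Then
\[
\E\big[\|\mathsf C-\mathcal C_N\|_{\mathcal G}^2\mid\mathcal D\big]\le C_0\Delta^2,\qquad
\Pb\big[\|\mathsf C-\mathcal C_N\|_{\mathcal G}\ge c_0\Delta\mid\mathcal D\big]\ge c_0 .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:spread}.

\subsection{Consistency}

\begin{corollary}\label{cor:main}
Assume~\eqref{eq:dense}, and let $\mathcal G_N$ be nonempty countable subsets of the unit ball of $\Hs_Y$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega_{\mathfrak c}=0$. For every sequence in the class $\mathfrak c$ and all exhaustive models, almost surely $\|\Ch(\R)-\mathcal C_{YY\mid X}\|_1\to0$. Moreover, almost surely, the posterior law of $\|\mathsf C-\mathcal C_{YY\mid X}\|_{\mathcal G_N}$ concentrates at zero if and only if $\gamma(\mathcal G_N)=o(N)$.
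\item Let $\Omega_{\mathfrak c}>0$. There are a sequence in the class $\mathfrak c$ and a fixed $g$ in the span of the target features such that, with positive probability, the posterior of $\mathsf C(g,g)$ in the full model is inconsistent.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The trace-norm limit follows from Proposition~\ref{prop:split}(ii) and Theorem~\ref{thm:bias}(i). In particular, $\mathcal C_N\to\mathcal C_{YY\mid X}$ in operator norm. A Gaussian process with covariance $\mathcal C_N$ is the sum of independent processes with covariances $\Ch(\R)$ and $\sigma_X^2\mathcal I/N$. Since $\Tr\Ch(\R)\le1$, the set $T=\mathcal C_N^{1/2}\mathcal G_N$ satisfies
\[
\frac{\sigma_X\gamma(\mathcal G_N)}{\sqrt N}\le\gamma(T)\le1+\frac{\sigma_X\gamma(\mathcal G_N)}{\sqrt N},\qquad r(T)^2\le1+\frac{\sigma_X^2}N .
\]
Hence $\Delta\to0$ if and only if $\gamma(\mathcal G_N)=o(N)$, and Theorem~\ref{thm:spread} gives both directions.

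(ii) Take the sequence of Theorem~\ref{thm:bias}(ii) and an orthonormal basis $(g_l)$ in the span of the target features. We have $0\preceq\mathcal O(\K)\preceq\Phi_e\Phi_e^*/N\to\mathcal V$. If all diagonal entries of $\mathcal O(\K)$ tended to zero, so would its trace. Hence some fixed $g_l$ has $\limsup\langle g_l,\mathcal O(\K)g_l\rangle>0$ with positive probability. By Proposition~\ref{prop:split}(ii), the posterior mean is then inconsistent at $g_l$, while the posterior spread vanishes by Theorem~\ref{thm:spread}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Fixed Dictionaries}

A sparse model with $M$ fixed pseudo-inputs is the full model of the kernel $\langle\varphi_X(x),\Pi\varphi_X(x')\rangle$, which has rank at most $M$. For this kernel $\omega(q,0)\le M/q$, so $\Omega_{\mathrm{erg}}=0$ and~\eqref{eq:uniform} holds for all ergodic sequences. The term $\langle g,\mathcal Ag\rangle$ is a finite-dimensional ridge residual and converges to the population closure error by the ergodic theorem. Together with Theorem~\ref{thm:spread}, this recovers \cite[Theorem~E.3]{BKP}.

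\subsection{Mat\'ern and Gaussian Kernels}

Suppose that $\|\varphi_X(x)-\varphi_X(x')\|\le C|x-x'|^a$ for some $a>0$. Then $\Omega_\alpha=0$ for every law $P$. Indeed, if $n\ge1$ of the points $X_2,\dots,X_q$ lie within distance $r$ of $X_1$, then
\[
|h(X_1)|\le n^{-1/2}\Big(\sum_{j\ge2}h(X_j)^2\Big)^{1/2}+Cr^a\|h\|,
\qquad\text{so}\qquad \zeta(X_1)\le\frac1n+\frac{C^2r^{2a}}t .
\]
Take $r=q^{-1/(2D)}$. A bounded set is covered by $O(\sqrt q)$ cubes of diameter $r$, and those of probability below $q^{-3/4}$ have total mass $O(q^{-1/4})$. Hence $n\to\infty$ in probability, and $\omega(q,q^{-\delta})\to0$ for $\delta<a/D$.

If the kernel is strictly positive definite and $P_X$ has no atoms, then $\K_q$ is almost surely invertible, and hence $\Omega_{\mathrm{erg}}=\Tr\mathcal V$.

Mat\'ern and Gaussian kernels have both properties and satisfy~\eqref{eq:dense} \cite{SFL}. Their exhaustive models are therefore consistent in the classes $\alpha$ and $\beta$. Yet for every $P$ with atomless $P_X$, some ergodic sequence has $\liminf_N\Tr\Ch(\K)=0$ almost surely. Along a subsequence, the full model then reports the dynamics as deterministic.

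For a Mat\'ern kernel of fixed order, \eqref{eq:uniform} also covers lengthscales, signal variances, and noise variances learned within compact subsets of $(0,\infty)$. The corresponding spectral densities are bounded by a multiple of a fixed one, and $\Hm_\R$ depends only on $\R/\sigma_Y^2$.

\subsection{A Rough Continuous Kernel}

Continuity cannot replace H\"older continuity. Let $X$ be uniform on the circle $[0,1)$, and take the translation-invariant kernel with Fourier coefficients proportional to $(1+|j|)^{-1}\log^{-2}(2+|j|)$. It is continuous and satisfies~\eqref{eq:dense}. For $J=q^2$, the function
\[
h(x)=\frac1{2J+1}\sum_{|j|\le J}\cos\big(2\pi j(x-X_1)\big)
\]
has $h(X_1)=1$, $\E\sum_{j\ge2}h(X_j)^2\le q/(2J+1)$, and $\|h\|^2=O(\log^2q)$. By~\eqref{eq:zeta}, $\zeta(X_1)\to\infty$ in probability for $t=q^{-\delta}$ and every $\delta>0$. Thus $\Omega_\alpha=\Tr\mathcal V$. The full model is consistent for every $\beta$-mixing sequence, but it loses the entire variance along a subsequence for some $\rho$-mixing sequence.

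\subsection{Operator and Supremum Norms}

The unit ball of an $M$-dimensional space has Gaussian width of order $\sqrt M$. In the setting of Corollary~\ref{cor:main}(i), the posterior on the span of $M_N$ linearly independent target features is thus consistent in operator norm if and only if $M_N=o(N^2)$.

For $\mathcal G=\{\varphi_Y(y):y\in\mathbb Y\}$ with $\mathbb Y\subset\mathbb X$ countable, $\|\cdot\|_{\mathcal G}$ is the supremum norm of the output covariance function on $\mathbb Y\times\mathbb Y$. Consistency in this norm holds if and only if the Gaussian process with the target kernel is almost surely bounded on $\mathbb Y$.

\section{Conclusion}

Once the closure error vanishes, consistency of the output covariance is decided by two quantities. The constant $\Omega_{\mathfrak c}$ is the exact worst-case bias of its center, and the Gaussian width of the observables controls its spread. Three limitations remain. The extremal sequences are sequences of snapshot pairs, as permitted in \cite[Theorem~E.3]{BKP}, and need not satisfy $Y_i=X_{i+1}$. For learned dictionaries that are not exhaustive, \eqref{eq:uniform} involves the in-sample closure error rather than its population value. Lastly, we make no claim about the frequentist coverage of credible sets.

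\appendix

\section{Ergodic, Markov, and Absolutely Regular Sampling}\label{app:upper}

\subsection{Reduction to Scalar Noise}

For $s>0$, let $\Gamma_N(s)=N^{-1}\Tr(\Phi_e\K(\K+s\I)^{-1}\Phi_e^*)$. By operator monotonicity, $\Tr\mathcal O(\R)\le\Gamma_N(\sigma_Y^2/c)$ whenever $0\preceq\R\preceq c\K$. Theorem~\ref{thm:bias}(i) therefore amounts to $\limsup\Gamma_N(s)\le\Omega_{\mathfrak c}$ for every $s>0$.

For a unit vector $g\in\Hs_Y$, write $e_g=\langle e,g\rangle$ and $e_i=e_g(W_i)$. Then $|e_g|\le2$ and $Pe_g^2\le1$. For a finite index set $I$ with Gram matrix $\K_I$, define
\begin{equation}\label{eq:Q}
Q_I^g(s)\coloneqq e_I^\top\K_I(\K_I+s\I)^{-1}e_I
=\max_{h\in\Hs_X}\Big\{\sum_{i\in I}\big(2e_ih(X_i)-h(X_i)^2\big)-s\|h\|^2\Big\}.
\end{equation}
For disjoint sets $I$ and $I'$, the variational form gives
\begin{equation}\label{eq:sub}
Q^g_{I\cup I'}(s)\le Q^g_I(s)+\sum_{i\in I'}e_i^2,\qquad
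Q^g_{I\cup I'}(s+s')\le Q^g_I(s)+Q^g_{I'}(s').
\end{equation}
Put $\Gamma_N^g(s)=Q^g_{[1,N]}(s)/N\le P_Ne_g^2$, so that $\Gamma_N=\sum_l\Gamma_N^{g_l}$ for an orthonormal basis $(g_l)$. Suppose that deterministic sets $A_N\subseteq\mathbb X$ satisfy, for each unit vector $g$,
\begin{equation}\label{eq:scalar}
\limsup_N\big(\Gamma_N^g(s)-P(e_g^2\one_{\{x\notin A_N\}})\big)\le0\quad\text{almost surely}.
\end{equation}
Then
\begin{equation}\label{eq:sum}
\limsup_N\Gamma_N(s)\le\limsup_N\E[\tau(X)\one_{\{X\notin A_N\}}]\quad\text{almost surely}.
\end{equation}
Indeed, \eqref{eq:scalar} controls the first $m$ terms. The others sum to at most $P_N\sum_{l>m}e_{g_l}^2$, whose almost sure limit vanishes as $m\to\infty$.

\subsection{Ergodic Sequences}

Fix $q$. If $\varphi_X(x)$ lies outside the range of $\mathcal S$, then $\zeta(x)\to\infty$ as $t\downarrow0$. By~\eqref{eq:omega} and Fubini's theorem, there is thus a deterministic finite-dimensional space $V$ such that $A=\{x:\varphi_X(x)\in V\}$ satisfies $\E[\tau(X)\one_{\{X\notin A\}}]\le\omega(q,0)$.

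Let $I=\{i\le N:X_i\in A\}$. Almost surely, the features indexed by $I$ lie in the finite-dimensional range of $P(\one_A\varphi_X\otimes\varphi_X)$. On this range, $P_N(\one_A\varphi_X\otimes\varphi_X)$ has an invertible limit, while $P_N(\one_Ae_g\varphi_X)\to0$. Hence $Q_I^g(s)=o(N)$, and~\eqref{eq:sub} gives~\eqref{eq:scalar} with $A_N=A$. Taking the infimum over $q$ in~\eqref{eq:sum} proves Theorem~\ref{thm:bias}(i) for $\mathfrak c=\mathrm{erg}$.

\subsection{Markov and $\beta$-mixing Sequences}

First, let $\Pi_m$ be orthogonal projections of rank at most $m$ that increase to the identity on $\Hs_X$. Then
\[
\log\det(\I+\K/s)\le m\log(1+N/s)+\frac1s\sum_{i\le N}\|(\mathcal I-\Pi_m)\varphi_X(X_i)\|^2 .
\]
By the ergodic theorem, the left-hand side is $o(N)$ almost surely. It also bounds the corresponding log-determinant of every $\K_I$ with $I\subseteq[1,N]$.

Second, let $f$ be a jointly measurable centered Gaussian process with covariance $\langle\varphi_X(x),\varphi_X(x')\rangle/s$, independent of the data. Put $L_f(x,y)=\exp(f(x)e_g(x,y)-f(x)^2/2)$. Since $|g|\le1$, Hoeffding's lemma gives $\E[L_f(W)\mid f,X]\le1$. Gaussian integration gives
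\begin{equation}\label{eq:mixture}
\E_f\prod_{i\in I}L_f(W_i)=\det(\I+\K_I/s)^{-1/2}\exp\big(Q_I^g(s)/2\big).
\end{equation}
For a Markov sequence and $I=[1,N]$, this is a nonnegative supermartingale and is therefore almost surely bounded. Hence $\Gamma_N^g(s)\to0$.

Third, for a $\beta$-mixing sequence, consider one residue class modulo $\ell$ and reindex it as $(W_i)$. Let $P^{(i)}$ be the conditional law of $W_i$ given its predecessors in this class. Choose a positive Hahn set $B_i$ of $P^{(i)}-(1+\varepsilon)P$ measurably and stationarily. Then $P^{(i)}\le(1+\varepsilon)P$ outside $B_i$, and
\[
\E P^{(i)}(B_i)\le(1+1/\varepsilon)\,\E\big[P^{(i)}(B_i)-P(B_i)\big]\le(1+1/\varepsilon)\beta(\ell).
\]
With $I=\{i\le m:W_i\notin B_i\}$, the quantity~\eqref{eq:mixture} divided by $\prod_{i\le m}(1+\varepsilon+P^{(i)}(B_i))$ is a nonnegative supermartingale in $m$. Together with~\eqref{eq:sub}, this yields
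\[
Q^g_{[1,m]}(s)\le o(m)+\sum_{i\le m}\big(2\varepsilon+2P^{(i)}(B_i)+4\cdot\one_{\{W_i\in B_i\}}\big)\quad\text{almost surely}.
\]
We apply this bound with $s/\ell$ to each residue class and sum by~\eqref{eq:sub}. Birkhoff's theorem gives
\[
\E\limsup_N\Gamma_N^g(s)\le2\varepsilon+6(1+1/\varepsilon)\beta(\ell).
\]
Letting $\ell\to\infty$ and then $\varepsilon\to0$ shows that $\Gamma_N^g(s)\to0$. In both cases, \eqref{eq:sum} with $A_N=\mathbb X$ proves Theorem~\ref{thm:bias}(i) for $\mathfrak c=\beta$.

\section{Strongly Mixing Sampling}\label{app:alpha}

The upper bound for the class $\alpha$ rests on the following one-sided law of large numbers for covariance operators.

\begin{proposition}\label{prop:lower}
Let the transitions be $\alpha$-mixing and let $\eta,\varepsilon\in(0,1)$. There are a set $\mathbb G\subseteq\mathbb X\times\mathbb X$ with $P(\mathbb G)\ge1-\varepsilon$ and an event of probability at least $1-\varepsilon$ with the following property. Let $u_N$ be deterministic measurable maps into a separable Hilbert space that vanish outside $\mathbb G$ and satisfy $\|u_N\|^2\le N^{1-\eta}$ and $P(u_N\otimes u_N)\preceq\mathcal I$. Then, almost surely on this event,
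\[
P_N(u_N\otimes u_N)\succeq P(u_N\otimes u_N)-\varepsilon\mathcal I\qquad\text{for all large }N.
\]
\end{proposition}

To prove it, we discard blocks of times on which the sequence is strongly dependent, bound the moments of the remaining sums, and control the bias caused by discarding. Throughout, we fix an integer $b\ge8^{8/\eta}$, an even integer $p\ge4/\eta$ with $(4/3)^{2p}\ge b$, and
\[
\varrho=\tfrac12b^{-2p^2},\qquad\varepsilon_0=(\varepsilon/5)^2 .
\]
For an interval $J\subset\mathbb Z$, let $\mathcal F_J=\sigma(W_i:i\in J)$. We work on the canonical path space.

\subsection{Good Blocks}

\begin{lemma}\label{lem:blocks}
There is $\alpha_0>0$ such that every stationary sequence with $\alpha(1)\le\alpha_0$ admits events $G_J\in\mathcal F_J$, indexed by finite intervals and compatible with shifts, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $J$ and $J'$ have length $n$, lie in an interval of length $bn$, and be separated by at least $n$ times. If Hilbert-valued $f\in L^2(\mathcal F_J)$ and $f'\in L^2(\mathcal F_{J'})$ vanish outside $G_J$ and $G_{J'}$, respectively, then
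\[
|\E\langle f,f'\rangle-\langle\E f,\E f'\rangle|\le\varrho\|f\|_{L^2}\|f'\|_{L^2}.
\]
\item For every chain $J_0\subset J_1\subset\cdots$ of nonempty intervals, $\Pb(\bigcup_kG_{J_k}^c)\le\varepsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, let $\theta\in(0,1)$. We claim that some random variable $\xi\in[0,1]$ with $\E\xi\le2\theta$ satisfies
\begin{equation}\label{eq:cut}
|\Cov(f,f')|\le\frac{8\alpha_0}\theta+(\E\xi f^2)^{1/2}+(\E\xi f'^2)^{1/2}
\end{equation}
for all real unit vectors $f\in L^2(\mathcal F_{(-\infty,0]})$ and $f'\in L^2(\mathcal F_{[1,\infty)})$.

Replace both $\sigma$-fields by finite subfields. The covariance is a bilinear form of norm at most $4\alpha_0$ for the supremum norms. Grothendieck's theorem \cite{pisier} states that a bilinear form of norm one on $\ell_\infty^m\times\ell_\infty^n$ has norm at most $2$ on $L^2(\pi)\times L^2(\pi')$ for suitable probability vectors $\pi$ and $\pi'$. Hence there are probability densities $v$ and $v'$, measurable for the two subfields, with
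\[
|\Cov(f,f')|\le8\alpha_0(\E vf^2)^{1/2}(\E v'f'^2)^{1/2}.
\]
Splitting $f$ along $\{v>1/\theta\}$ and $f'$ along $\{v'>1/\theta\}$ gives~\eqref{eq:cut}, with $\xi$ the indicator of the union of these events. A weak-$*$ cluster point of these indicators along the net of finite subfields satisfies~\eqref{eq:cut} for all simple functions. The claim follows by density.

Second, let $\xi_t$ be the shift of $\xi$ to the cut between $t$ and $t+1$. For $|J|=n$, let $J^+$ be $J$ extended by $bn$ times on each side, and define
\[
G_J=\Big\{\E\Big[\frac1n\sum_{t\in J^+}\xi_t\,\Big|\,\mathcal F_J\Big]\le\frac{\varrho^2}9\Big\}.
\]
In (i), we average~\eqref{eq:cut} over $n$ cuts between $J$ and $J'$, all of which lie in $J^+\cap J'^+$. By Jensen's inequality, each of the last two terms contributes at most $\varrho/3$. The choice $\alpha_0=\theta\varrho/24$ gives (i) for real functions. Summing over coordinates with the Cauchy--Schwarz inequality gives the general case.

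Third, fix $i\in J_0$ and let $\xi^*$ be the supremum of the averages of $\xi_t$ over intervals containing $i$. The $L^2$ maximal ergodic inequality \cite{krengel}, applied in both directions of time, gives $\E\xi^*\le4\sqrt{2\theta}$. On $G_{J_k}^c$ we have $\E[\xi^*\mid\mathcal F_{J_k}]>\varrho^2/(9(2b+1))$. Doob's inequality bounds the probability in (ii) by $36(2b+1)\sqrt{2\theta}/\varrho^2$, which is at most $\varepsilon_0$ for small $\theta$.
\end{proof}

\subsection{Moments of the Trimmed Sums}

In this subsection and the next, assume that $\alpha(1)\le\alpha_0$. An interval of length $b^k$ is said to have \emph{level} $k$. We define centered random signed measures by
\begin{equation}\label{eq:S}
S_{\{i\}}=\delta_{W_i}-P,\qquad
S_J=\sum_{j=1}^b\big(\one_{G_{J_j}}S_{J_j}-\E[\one_{G_{J_j}}S_{J_j}]\big),
\end{equation}
where $J_1,\dots,J_b$ are the consecutive parts of $J$ of equal length. For a random operator $A$, write $\|A\|_{(r)}=(\E\Tr|A|^r)^{1/r}$.

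\begin{lemma}\label{lem:moments}
Let $f=u\otimes u$ with $\|u\|^2\le L$ and $Pf\preceq\mathcal I$. For $J$ of level $k$,
\[
\|S_Jf\|_{(2p)}\le\max\Big\{2\cdot8^kL,\ \frac{2b}\varrho(4b)^{k/2}L^{1/2+1/(2p)}\Big\}.
\]
\end{lemma}

\begin{proof}
For $J$ of level $k$, put $m_k=\|S_Jf\|_{(2p)}$ and $v_k=(\Tr[(\E(S_Jf)^2)^p])^{1/(2p)}$.

First, fix a vector $x$ and expand $\E\|(S_Jf)x\|^2$ by~\eqref{eq:S}. At most $3b$ pairs of parts are equal or adjacent, and Lemma~\ref{lem:blocks}(i) applies to all other pairs. The second moment thus grows by a factor of at most $3b+b^2\varrho\le4b$ per level. Hence $\E(S_Jf)^2\preceq(4b)^kL\,Pf$. Since $\Tr[(Pf)^p]\le\Tr Pf\le L$,
\begin{equation}\label{eq:vk}
v_k\le(4b)^{k/2}L^{1/2+1/(2p)}.
\end{equation}

Second, take an interval of level $k+1$ and put $A_j=\one_{G_{J_j}}S_{J_j}f$. These self-adjoint operators are identically distributed, and $m_{k+1}\le2\|\sum_jA_j\|_{(2p)}$. H\"older's inequality for the expected spectral measure of $A_j$ at a unit vector $x$ gives
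\[
\langle x,\E A_j^p\,x\rangle^2\le\langle x,\E A_j^2\,x\rangle^{p/(p-1)}\langle x,\E A_j^{2p}\,x\rangle^{(p-2)/(p-1)}.
\]
We sum over an eigenbasis of $\E A_j^p$ and apply H\"older's inequality again. Since $\sum_x\langle x,\E A_j^2\,x\rangle^p\le v_k^{2p}$, we obtain
\begin{equation}\label{eq:meanp}
\Tr[(\E A_j^p)^2]\le(v_k^{2p})^{1/(p-1)}(m_k^{2p})^{(p-2)/(p-1)}.
\end{equation}

Third, suppose that $v_k\le\varrho m_k$, so that~\eqref{eq:meanp} is at most $\varrho m_k^{2p}$. The Lieb--Thirring inequality \cite{araki} gives $\Tr|A_jA_l|^p\le\Tr(A_j^pA_l^p)$ for even $p$. For $|j-l|\ge2$, Lemma~\ref{lem:blocks}(i) in the Hilbert--Schmidt space then yields
\[
\|A_jA_l\|_{(p)}^p\le\varrho m_k^{2p}+\Tr[(\E A_j^p)^2]\le2\varrho m_k^{2p}.
\]
Expand $(\sum_jA_j)^{2p}$ into $b^{2p}$ words. In at most $b\,3^{2p-1}$ words, all successive indices differ by at most one. By the Schatten--H\"older inequality, each of these has expected trace at most $m_k^{2p}$. Every other word contains a factor $A_jA_l$ with $|j-l|\ge2$ and has expected trace at most $(2\varrho)^{1/p}m_k^{2p}=b^{-2p}m_k^{2p}$. Therefore
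\[
\Big\|\sum_jA_j\Big\|_{(2p)}^{2p}\le(b\,3^{2p-1}+1)\,m_k^{2p}\le(4m_k)^{2p},
\]
and $m_{k+1}\le8m_k$. If instead $v_k>\varrho m_k$, the triangle inequality gives $m_{k+1}\le2bv_k/\varrho$. The lemma follows by induction from $m_0\le2L$, \eqref{eq:vk}, and $8\le\sqrt{4b}$.
\end{proof}

\subsection{The Bias of Trimming}

A $b$-adic integer $\kappa$ defines a tree whose blocks of level $k$ are the translates of $(0,b^k]$ by the integers congruent to $\kappa$ modulo $b^k$. A block $J$ is \emph{bad} if $G_J$ fails. A time is \emph{lost} if it belongs to a bad block of the tree. By Lemma~\ref{lem:blocks}(ii), each time is lost with probability at most $\varepsilon_0$.

\begin{lemma}\label{lem:bias}
There is a set $\mathbb G$, depending only on the law of the sequence, with $P(\mathbb G^c)\le4\sqrt{\varepsilon_0}$ and the following property. If $u$ is bounded and vanishes outside $\mathbb G$, if $f=u\otimes u$, and if $J$ is a block of a tree and contains $d_J$ lost times, then
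\[
\sum_{i\in J}f(W_i)\succeq S_Jf+\big((1-\sqrt{\varepsilon_0})|J|-d_J\big)Pf .
\]
\end{lemma}

\begin{proof}
For $J$ of level $k$, define the signed measure $c_k=b^{-k}\E[\one_{G_J^c}S_J]=-b^{-k}\E[\one_{G_J}S_J]$. For $i\in J$, let $\chi_{i,j}$ indicate that none of the sub-blocks of levels $j,\dots,k-1$ containing $i$ is bad, with $\chi_{i,k}=1$. Induction in~\eqref{eq:S} gives
\begin{equation}\label{eq:expand}
S_J=\sum_{i\in J}\Big(\chi_{i,0}(\delta_{W_i}-P)+\sum_{j<k}\chi_{i,j+1}c_j\Big).
\end{equation}
Hence $c_k\ll P$, and the total variation norms satisfy
\[
\|c_k\|\le2\pi_{0,k}+\sum_{j<k}\pi_{j+1,k}\|c_j\|,\qquad
\pi_{j,k}=b^{-k}\sum_{i\in J}\E[\one_{G_J^c}\chi_{i,j}].
\]
For an independent Haar-distributed $\kappa$, stationarity identifies $\pi_{j,k}$ as the probability that $k$ is the first level, from $j$ on, at which the block containing time $0$ is bad. Thus $\sum_{k\ge j}\pi_{j,k}\le\varepsilon_0$. Summing over $k\le m$ and letting $m\to\infty$ gives $\sum_k\|c_k\|\le2\varepsilon_0/(1-\varepsilon_0)\le4\varepsilon_0$.

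Let $\mathbb G=\{\sum_k|\mathrm dc_k/\mathrm dP|\le\sqrt{\varepsilon_0}\}$. Markov's inequality bounds $P(\mathbb G^c)$. For $f$ as stated, $\sum_j\chi_{i,j+1}c_jf\preceq\sqrt{\varepsilon_0}\,Pf$. The claim follows from~\eqref{eq:expand}, since $f\succeq0$ and $\sum_i\chi_{i,0}\ge|J|-d_J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $\ell$ with $\alpha(\ell)\le\alpha_0$. The $\ell$ residue classes modulo $\ell$ have the same law, and the preceding lemmas apply to each of them with the same set $\mathbb G$. For a Haar-distributed $\kappa$, the indicators of lost times form a stationary sequence. By the theorems of Birkhoff and Fubini, we can fix $\kappa$ such that the asymptotic frequency of lost times exists almost surely and has mean at most $\varepsilon_0$. We take the event that the average of these $\ell$ frequencies is at most $\sqrt{\varepsilon_0}$. Its probability is at least $1-\sqrt{\varepsilon_0}$.

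Let $m=\lfloor N/\ell\rfloor$, and choose $k$ with $\varepsilon_0m/b<b^k\le\varepsilon_0m$. In each class, the blocks of level $k$ inside $[1,m]$ number at most $b/\varepsilon_0$ and miss at most $2\varepsilon_0m$ times. Let $f=u_N\otimes u_N$. Since $8^k\le N^{\eta/8}$ and $1/(2p)\le\eta/8$, Lemma~\ref{lem:moments} gives $\|S_Jf\|_{(2p)}=O(N^{1-\eta/4})$. For every $x>0$, the probability that $\|S_Jf\|>xN$ is therefore $O(N^{-2})$. By the Borel--Cantelli lemma, all these sums are almost surely $o(N)$ in operator norm. Summing Lemma~\ref{lem:bias} over the blocks gives, on the chosen event,
\[
P_Nf\succeq(1-2\varepsilon_0-2\sqrt{\varepsilon_0})Pf-o(1)\,\mathcal I .
\]
Since $Pf\preceq\mathcal I$ and $5\sqrt{\varepsilon_0}=\varepsilon$, the proposition follows.
\end{proof}

\subsection{The Upper Bound}

We now prove Theorem~\ref{thm:bias}(i) for $\mathfrak c=\alpha$. Fix $s,\delta,\Lambda>0$ and put
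\[
\lambda=s/N,\qquad q=\lceil\lambda^{-1/(1+\delta)}\rceil,\qquad t=q^{-\delta},\qquad\eta=\frac\delta{3(1+\delta)} .
\]
Then $t/q\le\lambda$.

First, we choose the sets $A_N$. By~\eqref{eq:omega}, some realization of $\mathcal S$ satisfies $P_X(\tau\zeta/(1+\zeta))\le\omega(q,t)$. Fix it and let $A_N=\{\zeta\le\Lambda\}$. Then
\begin{equation}\label{eq:AN}
\E[\tau(X)\one_{\{X\notin A_N\}}]\le(1+1/\Lambda)\,\omega(q,t).
\end{equation}
For a unit vector $g$, let $\psi(x,y)=(e_g(x,y),\varphi_X(x))\in\mathbb R\oplus\Hs_X$, and write $\mathcal C_B=P(\one_B\psi\otimes\psi)$. Take $\mathbb G$ from Proposition~\ref{prop:lower} and let $B_0=\mathbb G\cap\{x\in A_N\}$. The operator $\mathcal S'=1\oplus\mathcal S$ has rank and trace at most $q$. By monotonicity and concavity of the log-determinant,
\begin{align*}
\log\det(\mathcal I+\mathcal C_{B_0}/\lambda)
&\le\log\det(\mathcal I+\mathcal S'/t)+q\Tr[(\mathcal S'+t)^{-1}\mathcal C_{B_0}]\\
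&\le q\log(1+1/t)+q(\Lambda+4)\le N^{1-2\eta}
\end{align*}
for large $N$.

Second, we remove points of high leverage. Let $L=N^{1-\eta}$ and
\[
B_{j+1}=B_j\cap\{\langle\psi,(\mathcal C_{B_j}+\lambda)^{-1}\psi\rangle\le L\},\qquad B=\bigcap_jB_j .
\]
Concavity gives
\begin{align*}
L\,P(B_j\setminus B_{j+1})&\le\Tr[(\mathcal C_{B_j}+\lambda)^{-1}(\mathcal C_{B_j}-\mathcal C_{B_{j+1}})]\\
&\le\log\det(\mathcal I+\mathcal C_{B_j}/\lambda)-\log\det(\mathcal I+\mathcal C_{B_{j+1}}/\lambda).
\end{align*}
Hence $P(B_0\setminus B)\le N^{-\eta}$. Since $\mathcal C_{B_j}\to\mathcal C_B$ in norm, the map $u_N=\one_B(\mathcal C_B+\lambda)^{-1/2}\psi$ satisfies the hypotheses of Proposition~\ref{prop:lower}. On its event, eventually $P_N(\psi\otimes\psi)\succeq(1-\varepsilon)\mathcal C_B-\varepsilon\lambda\mathcal I$.

Third, we evaluate this inequality at $(1,-h)$. For all $h\in\Hs_X$,
\[
P_N(e_g-h)^2+\lambda\|h\|^2\ge(1-\varepsilon)P(\one_B(e_g-h)^2)-\varepsilon\lambda .
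\]
Clipping $h$ to $[-2,2]$ does not increase $(e_g-h)^2$ and makes it at most $16$. Since $\E[e_g\mid X]=0$,
\[
P(\one_B(e_g-h)^2)\ge P(e_g^2\one_{\{x\in A_N\}})-16(\varepsilon+N^{-\eta}).
\]
By~\eqref{eq:Q}, it follows that $\Gamma_N^g(s)\le P(e_g^2\one_{\{x\notin A_N\}})+17\varepsilon+o(1)$ with probability at least $1-\varepsilon$. The sets $A_N$ depend on neither $\varepsilon$ nor $g$, so~\eqref{eq:scalar} holds. By~\eqref{eq:sum} and~\eqref{eq:AN},
\[
\limsup_N\Gamma_N(s)\le(1+1/\Lambda)\limsup_q\omega(q,q^{-\delta})\quad\text{almost surely}.
\]
Letting $\Lambda\to\infty$ and taking the infimum over $\delta$ completes the proof.

\section{Extremal Sequences}\label{app:lower}

Let $s=\sigma_Y^2$, so that $\Tr\mathcal O(\K)=\Gamma_N(s)\le4$. By Theorem~\ref{thm:bias}(i) and the reverse Fatou lemma, it suffices to construct a sequence in each class with $\limsup_N\E\Gamma_N(s)\ge\Omega_{\mathfrak c}$. There is nothing to prove for $\mathfrak c=\beta$.

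Both constructions assign a random \emph{label} to each time. Given the labels, distinct labels receive independent marks with law $P$, and $W_i$ is the mark of the label at time $i$.

\begin{lemma}\label{lem:labels}
On the event that at most $q$ labels occur in $[1,N]$, we have $\E[\Gamma_N(s)\mid\text{labels}]\ge\omega(q,sq/N)$.
\end{lemma}

\begin{proof}
Add unused independent marks until there are $q$ of them, and let $n_1,\dots,n_q$ be their multiplicities. By~\eqref{eq:Q}, each $Q^{g}_{[1,N]}(s)$ is a maximum of affine functions of $(n_1,\dots,n_q)$. Its expectation is therefore a convex symmetric function on $[0,\infty)^q$. Under the constraint $\sum_jn_j=N$, it is smallest at $n_j=N/q$. At this point, summing over an orthonormal basis and dividing by $N$ gives the expectation of $\Gamma_q(sq/N)$ for independent transitions, which is $\omega(q,sq/N)$.
\end{proof}

\subsection{An Ergodic Sequence}

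Let $\kappa$ be Haar distributed on the odometer with bases $2,b_1,2,b_2,\dots$. The label at time $i$ is the sequence of digits of $\kappa+i$ in the odd positions, which are the positions with base $2$. The resulting sequence is stationary.

During $N_m=2^mb_1\cdots b_m$ consecutive times, the string of digits beyond position $2m$ changes at most once. Hence at most $q_m=2^{m+1}$ labels occur. We choose $b_m\ge2$ so large that $\omega(q_m,sq_m/N_m)\ge\Omega_{\mathrm{erg}}-1/m$. Lemma~\ref{lem:labels} then gives the required bound.

To verify ergodicity, let $F$ and $F'$ be bounded functions of finitely many transitions, and let $F'_n$ be the shift of $F'$ by $n$. Given $\kappa$, the variables $F$ and $F'_n$ are independent unless their windows share a label. Each label occurs with upper density at most $2^{-m}$ for every $m$, so the exceptional $n$ have density zero. Thus $\E[FF'_n]$ has the same Ces\`aro limit as $\E[\E[F\mid\kappa]\,\E[F'_n\mid\kappa]]$. This limit is $\E F\,\E F'$ because the odometer is ergodic.

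\subsection{A $\rho$-mixing Sequence}

Choose $\delta_j\downarrow0$ with $\delta_j\le1/8$. Then choose $q_j$ so large that $N_j=\lceil q_j^{1+2\delta_j}\rceil$ increases to infinity and
\begin{equation}\label{eq:qj}
\omega(q_j,q_j^{-\delta_j})\ge\Omega_\alpha-1/j,\qquad s\le q_j^{\delta_j},\qquad4\log^2N_j\le q_j^{2\delta_j}.
\end{equation}
With $N_0=0$, put $a_n=4\delta_j$ for $N_{j-1}<n\le N_j$. Let $R\ge1$ be an integer random variable with
\[
\bar F(n)\coloneqq\Pb(R>n)=\prod_{i=1}^n(1-a_i/i).
\]
For $n\le N_j$ we have $\bar F(n)\le(n+1)^{-4\delta_j}$, so $R$ is almost surely finite by~\eqref{eq:qj}. Since $a_i\le1/2$, the tail $\bar F(n)$ is at least of order $n^{-1/2}$, and $\E R=\infty$.

Let $\nu$ be the shift-invariant $\sigma$-finite measure of the two-sided renewal set $S\subset\mathbb Z$ with gaps distributed as $R$. It gives weight $\Pb(R=k+l+1)$ to the event that the last point in $(-\infty,0]$ is $-k$ and the first point in $[1,\infty)$ is $l+1$, where $k,l\ge0$. The other gaps are independent. In particular,
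\[
\nu(i\in S)=1,\qquad\nu(S\cap[1,N_j]\ne\emptyset)=\sum_{l<N_j}\bar F(l)\le2N_j^{1-4\delta_j}\le\frac{q_j}{\log^2N_j}.
\]
Take a Poisson process of triples $(S,\theta,w)$ with intensity $\nu\otimes\mathrm{Leb}_{(0,\infty)}\otimes P$. The label at time $i$ is the pair $(S,\theta)$ with the smallest $\theta$ among those with $i\in S$, and its mark is $w$. This defines a stationary sequence with marginal $P$.

First, we bound the number of labels. With probability at least $1-1/N_j$, every time in $[1,N_j]$ has a label with $\theta\le2\log N_j$. The expected number of pairs with $\theta\le2\log N_j$ whose set meets $[1,N_j]$ is at most $2q_j/\log N_j$. Hence at most $q_j$ labels occur with probability tending to one. Since $sq_j/N_j\le q_j^{-\delta_j}$, Lemma~\ref{lem:labels} gives $\liminf_j\E\Gamma_{N_j}(s)\ge\Omega_\alpha$.

Second, we bound correlations under $\nu$. Let $H_{\le n}$ and $H_{\ge n}$ be the subspaces of $L^2(\nu)$ of functions of $S\cap(-\infty,n]$ and of $S\cap[n,\infty)$. For $f\in H_{\le0}$ and $f'\in H_{\ge1}$, let $f_k$ and $f'_l$ be their conditional means given $k$ and $l$, respectively. Then
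\[
\langle f,f'\rangle=\sum_{k,l\ge0}\Pb(R=k+l+1)f_kf'_l,\qquad
\sum_k\bar F(k)f_k^2\le\|f\|^2,\qquad\sum_l\bar F(l)f_l'^2\le\|f'\|^2,
\]
and
\[
\Pb(R=k+l+1)\le\frac{a_{k+l+1}}{k+l+1}\sqrt{\bar F(k)\bar F(l)}.
\]
The Hilbert matrix $[1/(k+l+1)]$ has norm $\pi$. Hence $|\langle f,f'\rangle|\le\pi a_L\|f\|\|f'\|$ if $f_k=0$ for all $k<L$, or if $f'_l=0$ for all $l<L$.

Now let $f\in H_{\le0}$ and $f'\in H_{\ge n}$ be unit vectors. Project $f$ onto the span of the $L$ indicators that locate the last point before time $1$ in $(-L,0]$. Project $f'$ onto the span of the $L$ indicators that locate the first point after time $n-1$ in $[n,n+L)$. By the preceding bound at the cuts after $0$ and after $n-1$, this changes $\langle f,f'\rangle$ by at most $2\pi a_L$. The inner product of the projections is at most $C_L\sup_{i\ge n}\nu(0\in S,\,i\in S)$ in absolute value. This tends to zero by the renewal theorem, since $\E R=\infty$. As $a_L\to0$, the supremum $r_n$ of $|\langle f,f'\rangle|$ over such unit vectors tends to zero.

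Third, we pass to the Poisson process. The Fock space representation \cite[Chapter~18]{LP} states that square-integrable Poisson functionals satisfy
\[
\Cov(F,F')=\sum_{k\ge1}\frac1{k!}\langle T_kF,T_kF'\rangle,
\]
where $T_kF$ is the expected $k$-fold add-one difference of $F$. If $F$ depends on $(W_i)_{i\le0}$, then $T_kF$ depends on each added set only through its intersection with $(-\infty,0]$. It thus lies in $(H_{\le0}\otimes L^2(\mathrm{Leb}\otimes P))^{\otimes k}$, and the analogous statement holds if $F'$ depends on $(W_i)_{i\ge n}$. Hence $|\langle T_kF,T_kF'\rangle|\le r_n^k\|T_kF\|\|T_kF'\|$. The Cauchy--Schwarz inequality gives $\rho(n)\le r_n\to0$, which completes the proof of Theorem~\ref{thm:bias}.

\section{Fluctuations of the Inverse-Wishart Process}\label{app:spread}

Here we prove Theorem~\ref{thm:spread}. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, and we abbreviate $\gamma=\gamma(T)$ and $r=r(T)\lesssim\gamma$. By monotone limits, it suffices to treat finite $\mathcal G$. By~\eqref{eq:IW} and its consistency under marginalization, we may regard $T$ as a subset of $\mathbb R^M$ with $M\ge N$. The posterior law of $\|\mathsf C-\mathcal C_N\|_{\mathcal G}$ is then the law of $\|\B-\I\|_T$, where $\B=N(\G\G^\top)^{-1}$. By the Paley--Zygmund inequality, it is enough to show that
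\begin{equation}\label{eq:goal}
\E\|\B-\I\|_T^2\lesssim\Delta^2,\qquad\E\|\B-\I\|_T\gtrsim\Delta .
\end{equation}

\subsection{Spectral Estimates}

The matrix $\B$ is orthogonally invariant, and $B_{11}\overset d=N/\chi^2_{N+2}$. The inverse-Wishart moment formula, stated in \cite[proof of Proposition~E.4]{BKP}, gives
\[
\E\B=\I,\qquad\Var B_{11}=\frac2{N-2},\qquad\E B_{12}^2=\frac N{(N+1)(N-2)} .
\]
Hence $\E\|\B\|_F^2\asymp M^2/N$ and $\E(\Tr\B)^2\lesssim M^2$. For $N\ge8$, the fourth central moment of $B_{11}$ is $O(N^{-2})$. The same holds for $2B_{12}\overset d=B_{11}-B_{22}$. H\"older's inequality therefore gives
\begin{equation}\label{eq:entries}
\E|B_{11}-1|\gtrsim N^{-1/2},\qquad\E|B_{12}|\gtrsim N^{-1/2}.
\end{equation}
By \cite[Proposition~10.4]{HMT}, the pseudoinverse of $\G$ satisfies
\[
\Pb\Big[\|\G^\dagger\|\ge\frac{\mathrm e\sqrt{N+M+1}}{N+2}\,x\Big]\le x^{-(N+2)},\qquad x\ge1 .
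\]
Thus $\E\|\B\|^4\lesssim(M/N)^4$. Conversely, $\|\B\|_F^2\le\|\B\|\Tr\B$ and the Cauchy--Schwarz inequality give $\E\|\B\|^2\gtrsim(M/N)^2$. By H\"older's inequality,
\begin{equation}\label{eq:top}
\E\|\B\|\asymp(\E\|\B\|^2)^{1/2}\asymp M/N .
\end{equation}

\subsection{The Upper Bound}

Let $\D$ be the diagonal matrix of the eigenvalues of $\B-(\Tr\B/M)\I$. Let $\G_1$ and $\G_2$ be independent $M\times M$ standard Gaussian matrices, independent of $\D$, and let $\G_1=\U\Q$ be the polar decomposition. Then $\U$ is Haar distributed and independent of $\Q$, and $\U\D\U^\top$ has the law of the traceless part of $\B$. The scalar part of $\B-\I$ contributes at most $r^2\sqrt{2/(N-2)}\lesssim\Delta$ in $L^2$.

First, we replace $\U$ by $\G_1$. The self-adjoint map $\mathbf A\mapsto\E[\Q\mathbf A\Q]$ on symmetric matrices commutes with orthogonal conjugations. It therefore acts as a scalar $a$ on the irreducible subspace of traceless matrices. Evaluating an off-diagonal entry gives $a=\E[Q_{11}Q_{22}+Q_{12}^2]$. Since $\E\Tr\Q^2=M^2$ and $\E\Tr\Q^4\le3M^3$, H\"older's inequality gives $(\E\Tr\Q)^2\ge M^3/3$. Together with $\E Q_{11}^2\le M$, this yields $a\ge M/3-1\ge M/6$. Since $a\,\U\D\U^\top=\E[\G_1\D\G_1^\top\mid\U,\D]$, Jensen's inequality gives
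\[
\E\|\U\D\U^\top\|_T^2\lesssim M^{-2}\,\E\|\G_1\D\G_1^\top\|_T^2 .
\]

Second, we decouple. As $\Tr\D=0$, the matrix $\G_2\D\G_2^\top$ is conditionally centered, and subtracting it does not decrease the last expectation. Replacing $(\G_1,\G_2)$ by the identically distributed pair $(\G_1\pm\G_2)/\sqrt2$ then gives
\[
\E\|\G_1\D\G_1^\top\|_T^2\le4\,\E\|\G_1\D\G_2^\top\|_T^2 .
\]

Third, we use Chevet's inequality \cite[Section~8.7]{vershynin},
\[
\E\sup_{t\in T,\,t'\in T'}|t^\top\G_1t'|\lesssim\gamma(T)r(T')+r(T)\gamma(T'),
\]
together with the equivalence of the first two moments of a seminorm of a Gaussian vector. We apply it conditionally with $T'=\D\G_2^\top T$. Given $\D$, Chevet's inequality and rotation invariance give, respectively,
\[
\E\,r(T')\lesssim\gamma\|\D\|+r\|\D\|_F,\qquad\E\,\gamma(T')\le\gamma\|\D\|_F .
\]
Both quantities are seminorms of $\G_2$, so the same bounds hold in $L^2$ up to constants. Since $\|\D\|\le\|\B\|$ and $\|\D\|_F\le\|\B\|_F$,
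\[
\big(\E\|\U\D\U^\top\|_T^2\big)^{1/2}\lesssim\frac1M\Big(\gamma^2\frac MN+\gamma r\frac M{\sqrt N}\Big)=\Delta .
\]
This proves the first inequality in~\eqref{eq:goal}.

\subsection{The Lower Bound}

First, $\B\succeq\|\B\|\,uu^\top$, where the leading eigenvector $u$ can be taken uniform on the sphere and independent of $\|\B\|$. Since $\E\sup_{t\in T}\langle u,t\rangle^2\ge\gamma^2/M$, \eqref{eq:top} gives
\begin{equation}\label{eq:first}
\E\|\B-\I\|_T\ge c_1\gamma^2/N-r^2
\end{equation}
for an absolute constant $c_1>0$.

Second, rotate a longest vector of $T$ onto the first axis, and let $v=(v_1,v_\perp)$ be the first column of $\B-\I$. Then $\|\B-\I\|_T\ge r\sup_{t\in T}|\langle t,v\rangle|$. Given $v_1$, the vector $v_\perp$ is spherically symmetric. If $T_\perp$ is the projection of $T$ onto the remaining coordinates, it follows that
\[
\E\sup_{t\in T}|\langle t,v\rangle|\ge\max\Big\{r\,\E|B_{11}-1|,\ \sqrt{\pi/2}\;\E|B_{12}|\,\gamma(T_\perp)\Big\}.
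\]
Since $\gamma\le r+\gamma(T_\perp)$, \eqref{eq:entries} yields
\begin{equation}\label{eq:second}
\E\|\B-\I\|_T\gtrsim\gamma r/\sqrt N .
\end{equation}
If $c_1\gamma^2/N\ge2r^2$, then~\eqref{eq:first} and~\eqref{eq:second} together give $\E\|\B-\I\|_T\gtrsim\Delta$. Otherwise $\Delta\lesssim\gamma r/\sqrt N$, and~\eqref{eq:second} suffices. This proves~\eqref{eq:goal} and hence Theorem~\ref{thm:spread}.

\end{document}
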